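# Inner-Product Gromov–Monge Sampling from a Gaussian: Local Minima Are Nearly Global When the Latent Dimension Dominates the Entropy of the Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization landscape behind the reversible Gromov–Monge sampler of Hur, Guo and Liang. The latent space is $\mathbb R^d$ with the standard Gaussian measure and the inner-product cost. The target carries any positive semidefinite cost with square-integrable diagonal, and the marginal constraints are imposed exactly. Minimizing distortion then means maximizing the norm of a cross-covariance, which we call the alignment. We prove that every local minimizer is nearly global once $d$ is large compared with the quantization entropy of the target. The ambient dimension of the target and the rank of its cost play no role. For the uniform distribution on any $n$ points, every local minimizer attains a fraction $1-O(\log(nd)/\sqrt d)$ of the best alignment available in any latent dimension. For costs of finite rank, under the same entropy condition, a noisy alternating scheme finds a nearly optimal coupling after polynomially many optimal transport steps. At fixed accuracy, the linear dependence of $d$ on the entropy is necessary. Without an entropy condition, local minimizers lose at most a logarithmic factor in alignment for every $d\ge2$, and this fails for $d=1$.

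## 1 Introduction

A transform sampler produces draws from a distribution $\nu$ by applying a map $F$ to simple noise. Many maps have the correct output law, so a principle is needed for choosing among them. Optimal transport supplies one when the noise and the data live in the same space. For high-dimensional data with few degrees of freedom, one would rather use noise of much smaller dimension.

Hur, Guo and Liang [10] proposed to choose the map that best preserves pairwise relations. Given costs $c_{\mathcal X}$ and $c_{\mathcal Y}$ on the two spaces, the distortion of a coupling $\pi$ of the noise law $\mu$ with $\nu$ is
$$
Q(\pi)=\iint\big(c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')\big)^2\,d\pi(x,y)\,d\pi(x',y').
$$
Its infimum is the squared Gromov–Wasserstein distance $\mathrm{GW}^2$. The reversible Gromov–Monge (RGM) problem minimizes $Q$ over couplings of the form $(\mathrm{Id},F)_\#\mu=(B,\mathrm{Id})_\#\nu$.

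Two questions about this approach remain open in [10]. The problem is nonconvex, and its authors ask whether global convergence can be established. They also suggest that the latent dimension should reflect the intrinsic dimension of the data, but no theorem explains what that choice achieves.

We show that these questions are linked. For Gaussian noise with the inner-product cost, a latent dimension that is large compared with the entropy of the data rules out all significantly suboptimal local minima. Spurious local minima may still exist, but their values are close to the optimum.

**Main contributions.** Throughout, the latent law is $N(0,I_d)$, the latent cost is the inner product, the target cost is positive semidefinite with square-integrable diagonal, and the marginal constraints are exact.

- Suppose the normalized target features can be quantized to error $\varepsilon$ with $N$ points. Then all local minimizers are $O(\varepsilon)$-optimal once $d\gtrsim\varepsilon^{-2}\log(1/\varepsilon)\log(N/\varepsilon)$ (Theorem 1). This covers the radial basis function (RBF) cost on data of any ambient dimension.
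- For every $d\ge2$, with no entropy condition, a local minimizer has alignment at least a constant times $a_d/\log(e/a_d)$. Here $a_d$ is the optimal normalized alignment (Theorem 2).
- For target costs of finite rank, under the dimension condition above, noisy alternating minimization reaches a nearly optimal coupling in polynomially many transport steps (Theorem 3).
- In every dimension $d$, some target of entropy $O(d)$ has a reversible local minimizer that is suboptimal by a fixed factor. For $d=1$, local minimizers can be arbitrarily bad (Section 4).

**Organization.** Section 2 fixes the setting and states the isoperimetric inequality that we use. Section 3 presents the results, Section 4 gives the examples, and Section 5 discusses limitations. The supplementary material contains the remaining proofs.

### 1.1 Related Literature

The Gromov–Wasserstein distance was developed by Mémoli [13] and Sturm [17]. For inner-product costs, its reduction to a problem about cross-covariances is standard [7, 20]. Houry, Feydy and Vialard [9] treat more general costs through feature maps.

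Global guarantees have required additional structure. Closed forms exist for inner-product costs when both marginals are Gaussian [6]. Sufficiently strong entropic regularization makes the quadratic problem convex [15]. An approximation scheme is available when both dimensions are fixed [16]. For hardness results, see [3]. We know of no earlier bound on the value of every local minimizer for general targets and a latent dimension far below the rank of the target cost.

The closest result in spirit concerns the Burer–Monteiro method [4]. Mei, Misiakiewicz, Montanari and Oliveira [12] showed that local optima of the rank-$d$ Max-Cut relaxation have relative error $O(1/d)$. We borrow their plan of averaging second-order conditions over coordinates. Our variable is a coupling, so each perturbation must preserve an entire distribution. The objective is also nonsmooth when expressed in matrix coordinates.

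Our sharp constant comes from a recent theorem that Brenier rearrangement decreases the Gaussian nuclear-norm variation of a map [18]. This extends the perimeter bound in the Gaussian multi-bubble theorem of Milman and Neeman [14]. We also adapt their device of tilting a configuration into an unused direction. In our setting no direction need be unused. We overcome this with adapted rotations of Brownian motion, a classical construction [19], combined with a stopping argument in the style of Burkholder [5].

## 2 Background

We write $\gamma_d$ for the standard Gaussian measure and $\varphi$ for its density. For operators, $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Hilbert–Schmidt, operator and nuclear norms. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. The letters $c,C$ denote positive universal constants.

### 2.1 Distortion and Alignment

The latent space is $(\mathbb R^d,\gamma_d)$ with $c_{\mathcal X}(x,x')=\langle x,x'\rangle$. The target $(\mathcal Y,\nu)$ is a Polish probability space.

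**Assumption 1.** There is a measurable map $\Psi$ into a separable Hilbert space $\mathcal H$ such that $c_{\mathcal Y}(y,y')=\langle\Psi(y),\Psi(y')\rangle$. Moreover, $\int c_{\mathcal Y}(y,y)^2\,d\nu\le1$.

For $y\sim\nu$ we write $Y=\Psi(y)$, so $\|Y\|_4\le1$. The RBF cost satisfies the assumption for every $\nu$.

For a coupling $(X,y)\sim\pi\in\Pi(\gamma_d,\nu)$, define
$$
A_\pi=\mathbb E[X\otimes Y]:\mathcal H\to\mathbb R^d,\qquad a(\pi)=\|A_\pi\|.
$$
We call $a(\pi)$ the *alignment*. Expanding the square gives
$$
Q(\pi)=Q(\gamma_d\otimes\nu)-2a(\pi)^2. \tag{1}
$$
Thus the alignment measures the improvement over independent matching. Translating $\Psi$ leaves $A_\pi$ unchanged, and rescaling $\Psi$ rescales it. The bound $1$ in Assumption 1 is therefore only a normalization.

We repeatedly use Bessel's inequality in the form
$$
\mathbb E[ZZ^\top]\preceq I\quad\Longrightarrow\quad\|\mathbb E[Z\otimes W]\|\le\|W\|_2. \tag{2}
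$$
Approximating $x$ and $\Psi$ in $L^2$ by bounded continuous functions shows that $\pi\mapsto A_\pi$ is weakly continuous. Hence we may define
$$
a_d=\max_{\pi\in\Pi(\gamma_d,\nu)}a(\pi),\qquad a_\infty=\sup_{q\ge1}a_q\le1.
$$

**Definition 1.** A *local minimizer* is a coupling that minimizes $Q$ on some weak neighborhood in $\Pi(\gamma_d,\nu)$.

This notion includes local minimizers of the Gromov–Monge and RGM problems, with maps topologized by convergence in probability (Lemma 1). It also covers cases where no optimal map exists.

Finally, the quantization error of the target is
$$
\Delta_N=\inf\{\|Y-Y'\|_2:\ Y'\text{ is a function of }y\text{ with at most }N\text{ values}\}.
$$
Its entropy at accuracy $\varepsilon$ is the least value of $\log N$ for which $\Delta_N\le\varepsilon$.

### 2.2 Transport and Gaussian Isoperimetry

For $R:\mathcal H\to\mathbb R^d$, let
$$
m(R)=\max_{\pi\in\Pi(\gamma_d,\nu)}\langle R,A_\pi\rangle=\max_\pi\mathbb E\langle X,RY\rangle.
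$$
The function $m$ is convex and $1$-Lipschitz. A maximizer is called *$R$-optimal*. Finding one is an ordinary optimal transport problem.

Put $\delta_if=x_if-\partial_if$, and put $\delta w=\sum_i\delta_iw_i$ for a vector field $w$. The operator $\delta$ is the Gaussian adjoint of the gradient. Complete flows of smooth fields with $\delta w=0$ preserve the Gaussian measure.

**Theorem A** (see [18, Proposition 4.5]). *Let $T\in H^1(\gamma_n;\mathbb R^q)$. For every coupling of $X\sim\gamma_n$ and $G\sim\gamma_q$,*
$$
\mathbb E\langle T(X),G\rangle\le\mathbb E\|DT(X)\|_*.
$$

When $n=q$, the maximum of the left side is the nuclear variation of the Brenier rearrangement of $T$. Other dimensions follow by padding. We do not claim Theorem A as new. Section C includes a proof to keep the paper self-contained.

## 3 Summary of Results

### 3.1 Near-Global Optimality of Local Minimizers

**Theorem 1.** *Let $d\ge2$ and let Assumption 1 hold. Every local minimizer $\pi$ satisfies, for all integers $N,\ell\ge1$,*
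$$
a_\infty\le\left(1+18\sqrt{\frac{\ell(\ell+\log N)}{d}}\right)a(\pi)+\Delta_N+6\cdot2^{-\ell/4}. \tag{3}
$$
*In particular, suppose that $0<\varepsilon<1/2$ and*
$$
\Delta_N\le\varepsilon,\qquad d\ge C\varepsilon^{-2}\log(1/\varepsilon)\log(N/\varepsilon). \tag{4}
$$
*Then $a(\pi)\ge a_\infty-3\varepsilon$ and $Q(\pi)\le\mathrm{GW}^2+12\varepsilon$.*

The benchmark $a_\infty$ allows the competitor any latent dimension. The theorem therefore bounds two losses at once: the loss from using few latent coordinates and the loss from optimizing locally.

**Corollary 1.** *Let $d\ge2$ and let $\pi$ be a local minimizer.*

1. *If $\nu$ is uniform on $n$ points and $c_{\mathcal Y}$ is any positive semidefinite kernel, then*
$$
a(\pi)\ge\left(1-\frac{C\log(nd)}{\sqrt d}\right)a_\infty.
$$
2. *Let $c_{\mathcal Y}(y,y')=e^{-|y-y'|^2}$ on a Euclidean space. Suppose that, for some $K,s\ge1$ and every $t\le1$, the support of $\nu$ is covered by at most $(K/t)^s$ balls of radius $t$. Then*
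$$
Q(\pi)-\mathrm{GW}^2\le C\sqrt{s/d}\,\log(Kd).
$$

In the first statement the kernel matrix may have rank $n$, while $d\gg\log^2n$ suffices. In the second, only the intrinsic parameters $s$ and $K$ appear.

### 3.2 Targets of Arbitrary Entropy

**Theorem 2.** *Let $d\ge2$, let Assumption 1 hold, and suppose $a_d>0$. Every local minimizer satisfies*
$$
a(\pi)\ge\frac{c\,a_d}{\log(e/a_d)}.
$$

So if some coupling has alignment of order one, every local minimizer does too. Two latent coordinates suffice for this conclusion, and one does not.

### 3.3 Global Convergence

Suppose $\mathcal H=\mathbb R^k$. For an empirical target this holds with $k$ at most the sample size. Let $A(R)$ be the matrix $A_\pi$ of an $R$-optimal coupling. The usual alternating method replaces $R$ by $A(R)$. We add damping and noise:
$$
R_0=0,\qquad R_{t+1}=(1-\lambda)R_t+\lambda A(R_t+\eta\Xi_t)+\lambda\sigma\Xi_t'. \tag{5}
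$$
Here $\Xi_t,\Xi'_t$ are independent standard Gaussian $d\times k$ matrices.

**Theorem 3.** *Let Assumption 1 hold with $\mathcal H=\mathbb R^k$, assume (4), and let $0<p<1/2$. There are parameters $\lambda,\eta,\sigma$, depending only on $d,k,\varepsilon,p$, with the following property. With probability at least $1-p$, one of the first $\mathrm{poly}(d,k,1/\varepsilon,\log(1/p))$ iterates $R$ of (5) is such that every $R$-optimal coupling satisfies*
$$
a(\pi)\ge a_\infty-4\varepsilon.
$$

It suffices to return the iterate with the largest $\|A(R_t)\|$. The theorem counts exact optimal transport solves.

### 3.4 A Curvature Bound

All three theorems follow from one estimate on the second-order behavior of $m$.

**Definition 2.** Let $\pi$ be $R$-optimal. A *variation* of $\pi$ consists of random variables $y$ and $(X_t)_{t\in\mathbb R}$ on one probability space, with $(X_0,y)\sim\pi$ and $X_t\sim\gamma_d$, such that
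$$
X_t=X_0+tV+\tfrac12t^2V'+o(t^2)\quad\text{in }L^2.
$$
Its *velocity* is $\dot A=\mathbb E[V\otimes Y]$ and its *price* is $\mathcal E=-\mathbb E\langle V',RY\rangle$. The *curvature* in a direction $U:\mathcal H\to\mathbb R^d$ is
$$
\kappa(U)=\sup_{\text{variations}}\big(2\langle\dot A,U\rangle-\mathcal E\big)\in[0,\infty].
$$

For $b\ge1$, call $z:\mathcal Y\to\mathbb R^q$ *$b$-admissible* if $|z|\le b$ and $z(y)=\mathbb E[G\mid y]$ for some coupling of $y$ with $G\sim\gamma_q$. Such a function describes a competing sampler with alignment $\|\mathbb E[z(y)\otimes Y]\|$.

**Proposition 1.** *Let $d\ge2$, let Assumption 1 hold, and let $\pi$ be $R$-optimal. Let $z$ be $b$-admissible, and let $\Theta:\mathcal H\to\mathbb R^q$ have rows $\theta_r$ and $\|\Theta\|\le1$. Suppose that*
$$
\bar\kappa=\frac1d\sum_{i=1}^d\sum_{r=1}^q\kappa(e_i\otimes\theta_r)
$$
*is finite. Then, for every integer $\ell\ge1$,*
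$$
\mathbb E\langle\Theta Y,z(y)\rangle\le\sqrt{\bar\kappa}\;\Gamma\big(m(R),\|R\|\big)+2^{-\ell/4}, \tag{6}
$$
*where*
$$
\Gamma(v,s)=\Big[\big(1+2\sqrt{\ell/d}\big)^2v+5\cdot2^{-\ell/4}s\Big]^{1/2}+7b\sqrt{\ell v/d}.
$$

A competitor with $b\ll\sqrt d$ and a better alignment thus forces large curvature, whereas local minimality forces $\bar\kappa\le1$.

The proof splits $z(y)$ into its conditional mean given all latent coordinates but one, and a remainder. Theorem A handles the conditional mean with leading constant one. Planar Brownian rotations show that the remainder contributes little, on average over the omitted coordinate.

## 4 Examples

**The latent dimension must grow linearly with the entropy.** Let $\Phi$ be the normal distribution function and set $\omega(x)=\Phi^{-1}(2\Phi(|x|)-1)$. This function is even and preserves $\gamma_1$. For $g\sim\gamma_1$, the number
$$
\tau=\mathbb E[\omega(g)(g^2-1)]
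$$
lies in $(0,\sqrt2]$. It is positive because both factors are centered and strictly increasing in $|g|$. Put $\alpha^2=1+\tau^2/7$.

**Proposition 2.** *For any $d$, let $\nu$ be the image of $\gamma_d$ under*
$$
F(x)=\frac{(x,\alpha\,\omega(x))}{2\sqrt d}\in\mathbb R^{2d},
$$
*where $\omega$ acts coordinatewise, and use the inner-product cost. Then Assumption 1 holds. The reversible coupling $\pi=(\mathrm{Id},F)_\#\gamma_d$ is a local minimizer with $a(\pi)=1/2$, while $a_d\ge\alpha/2$.*

*Proof.* Write $y=F(X')$. Then $\mathbb E|y|^4\le3(1+\alpha^2)^2/16\le1$. The $2d$ coordinates of $(X',\omega(X'))$ are orthonormal in $L^2$. Hence the couplings $X=X'$ and $X=\omega(X')$ have alignments $1/2$ and $\alpha/2$.

Consider a sequence of couplings $\pi'$ converging weakly to $\pi$. Then $X-X'\to0$ in probability, and hence in every $L^p$ with $p<\infty$. Decompose orthogonally
$$
X=SX'+T\omega(X')+W,
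$$
with $d\times d$ matrices $S\to I$ and $T\to0$. Since $\mathbb E|X|^2=d$,
$$
4d\,a(\pi')^2=d+(\alpha^2-1)\|T\|^2-\|W\|_2^2. \tag{7}
$$

Define the odd polynomial
$$
f(x)=\sum_{i,j}T_{ij}x_i(x_j^2-1)-2\sum_jT_{jj}x_j,
$$
and put $s^2=\|T\|^2+2\sum_iT_{ii}^2$. We have
$$
\partial_if=\sum_jT_{ij}(x_j^2-1)+2T_{ii}(x_i^2-1)+2x_i\sum_{j\ne i}T_{ji}x_j.
$$
It follows that $\mathbb E\langle\nabla f(X'),T\omega(X')\rangle=\tau s^2$ and $\|\nabla f(X')\|_2^2=6s^2$.

Oddness gives $\mathbb Ef(X)=\mathbb Ef(SX')=0$. The average of $\nabla f$ on the segment from $SX'$ to $X$ differs from $\nabla f(X')$ by $o(s)$ in $L^2$. Consequently
$$
\tau s^2\le\sqrt6\,s\|W\|_2+o(s)\big(\|T\|+\|W\|_2\big).
$$
Thus $\|W\|_2\ge(\tau/\sqrt6-o(1))\|T\|$. By (7), eventually $a(\pi')\le1/2$. ∎

Covering a ball of radius $2/\varepsilon$ in $\mathbb R^{2d}$ shows that $\Delta_N\le\varepsilon$ for some $N$ with $\log N\le Cd\log(1/\varepsilon)$. The gap $(\alpha-1)/2$ does not depend on $d$. So for small fixed $\varepsilon$, the threshold for $d$ in (4) cannot be replaced by one of order $o(\log N)$.

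**One latent coordinate is not enough.** For $0<\varepsilon\le1/2$, give masses $\frac14,\frac12,\frac14$ to the points
$$
(-\varepsilon,\tfrac12),\qquad(0,-\tfrac12),\qquad(\varepsilon,\tfrac12),
$$
with the inner-product cost. Let $\pi$ couple $\gamma_1$ monotonically with the first coordinate. Then $A_\pi=(t,0)$ with $0<t\le\varepsilon$.

Every $R$ near $A_\pi$ orders the three points in the same way, so $\pi$ is $R$-optimal. For $\pi'$ near $\pi$, take $R=A_{\pi'}$. This gives $\|A_{\pi'}\|^2\le\langle A_{\pi'},A_\pi\rangle$, so $a(\pi')\le a(\pi)$. Hence $\pi$ is a local minimizer with alignment at most $\varepsilon$. Matching the second coordinate instead shows that $a_1\ge1/\sqrt{2\pi}$.

## 5 Discussions

**Latent dimension.** Extra latent coordinates are usually viewed as adding expressive power. Theorem 1 shows that they also improve the landscape. At fixed accuracy, the number needed for this is proportional to the entropy of the target, and Proposition 2 shows that this order cannot be lowered in general. We do not claim that the dependence on $\varepsilon$, or the logarithm in Theorem 2, is optimal.

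**Optimization.** Our results concern exact marginal constraints and unrestricted couplings or maps. They do not cover the penalized neural-network objective used in the experiments of [10]. The target cost may be the RBF kernel, but the latent cost must be the inner product. Whether a similar theorem holds for an RBF latent cost remains open.

## References

1. D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
2. Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
3. J. Breitung, T. Gervens and J. Pörzgen. Graph distortion distances, Gromov–Hausdorff and the hardness of Gromov–Wasserstein. arXiv:2610.16926.
4. S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
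5. D. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 1966.
6. J. Delon, A. Desolneux and A. Salmona. Gromov–Wasserstein distances between Gaussian distributions. *J. Appl. Probab.*, 2022.
7. T. Dumont, T. Lacombe and F.-X. Vialard. On the existence of Monge maps for the Gromov–Wasserstein problem. arXiv:2210.11945.
8. L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 1965.
9. G. Houry, J. Feydy and F.-X. Vialard. Gromov–Wasserstein at scale, beyond squared norms. arXiv:2602.06658.
10. Y. Hur, W. Guo and T. Liang. Reversible Gromov–Monge sampler for simulation-based inference. arXiv:2109.14090.
11. C. Jin, P. Netrapalli, R. Ge, S. Kakade and M. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM*, 2021.
12. S. Mei, T. Misiakiewicz, A. Montanari and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
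13. F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.
14. E. Milman and J. Neeman. The Gaussian multi-bubble conjecture. arXiv:1805.10961.
15. G. Rioux, Z. Goldfeld and K. Kato. Entropic Gromov–Wasserstein distances: stability and algorithms. *J. Mach. Learn. Res.*, 2024.
16. C. Soubrier, G. Woollard, A. Warren and K. Dao Duc. Beyond Procrustes distances: a multilinear Gromov–Wasserstein distance capturing chirality. arXiv:2608.27774.
17. K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. arXiv:1208.0434.
18. *Synthetic geometry of measure-valued maps.* arXiv:2612.50625.
19. A. S. Üstünel and M. Zakai. Random rotations of the Wiener path. *Probab. Theory Related Fields*, 1995.
20. Z. Zhang, Z. Goldfeld, Y. Mroueh and B. Sriperumbudur. Gromov–Wasserstein distances: entropic regularization, duality, and sample complexity. arXiv:2212.12848.

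---

# Supplementary Material

Section A proves the curvature bound. Section B derives Theorems 1–3 and Corollary 1. Section C proves Theorem A.

## A Second Variations

### A.1 Basic Properties

**Lemma 1.** *Suppose $F$ locally minimizes distortion among transport maps, or $(F,B)$ locally minimizes it among reversible pairs, for convergence in probability. Then the induced coupling is a local minimizer.*

*Proof.* Couplings induced by maps are weakly dense in $\Pi(\gamma_d,\nu)$. To see this, take countable partitions $(C_i)$ and $(D_j)$ into sets of small diameter. Given $\pi'$, split each $C_i$ into pieces of masses $\pi'(C_i\times D_j)$, and send each piece to the normalized restriction of $\nu$ to $D_j$.

If a reversible pair exists, then $\nu$ is atomless. We may then split the sets $D_j$ too, and match corresponding pieces by the isomorphism theorem for atomless standard probability spaces. So reversible couplings are dense in this case.

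Suppose the induced coupling $\pi$ is not a local minimizer. By density and continuity of $Q$, there are couplings of the required type that converge to $\pi$ and have smaller distortion. By Lusin's theorem, weak convergence of graph couplings to a graph coupling implies convergence in probability of the maps. This contradicts the hypothesis. ∎

**Lemma 2.** *Let $\pi$ be $R$-optimal.*

1. *Every variation has $\langle R,\dot A\rangle=0$ and $\mathcal E\ge0$. For finitely many variations and directions of finite curvature,*
$$
\sum_\alpha\langle\dot A_\alpha,U_\alpha\rangle\le\Big(\sum_\alpha\mathcal E_\alpha\Big)^{1/2}\Big(\sum_\alpha\kappa(U_\alpha)\Big)^{1/2}. \tag{8}
$$
2. *If $\mathcal H$ is finite-dimensional and $m$ has a second-order Taylor expansion at $R$, then $\kappa(U)\le\nabla^2m(R)[U,U]$.*

*Moreover, a local minimizer $\pi$ is $R$-optimal for $R=A_\pi$, and for this $R$ it satisfies $\kappa(U)\le\|U\|^2$.*

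*Proof.* Put $A_t=\mathbb E[X_t\otimes Y]$. The function
$$
\langle R,A_t\rangle=m(R)+t\langle R,\dot A\rangle-\tfrac12t^2\mathcal E+o(t^2)
$$
is maximal at $t=0$, which gives the first assertion. Reparametrizing $t$ shows that $2s\langle\dot A,U\rangle-s^2\mathcal E\le\kappa(U)$ for every real $s$. Hence $\langle\dot A,U\rangle\le\sqrt{\mathcal E\kappa(U)}$, and Cauchy–Schwarz gives (8).

For the second assertion, use
$$
m(R+tU)\ge\langle R+tU,A_t\rangle=m(R)+t\langle U,A_\pi\rangle+\tfrac12t^2\big(2\langle\dot A,U\rangle-\mathcal E\big)+o(t^2).
$$

Now let $\pi$ be a local minimizer and put $R=A_\pi$. Differentiating along $(1-t)\pi+t\pi'$ gives $\langle R,A_{\pi'}-A_\pi\rangle\le0$, so $\pi$ is $R$-optimal. Along a variation,
$$
\|A_t\|^2=\|R\|^2+t^2\big(\|\dot A\|^2-\mathcal E\big)+o(t^2).
$$
Therefore $\|\dot A\|^2\le\mathcal E$, and so $2\langle\dot A,U\rangle-\mathcal E\le\|U\|^2$. ∎

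### A.2 Proof of Proposition 1

The pair $(X,RY)$ is an optimal coupling of its marginals, since a better one could be glued to $y$. By Brenier's theorem [2],
$$
RY=\nabla u(X)\quad\text{almost surely}
$$
for a convex function $u:\mathbb R^d\to\mathbb R$.

Let $P=\varphi\,D^2u$, a measure with positive semidefinite matrix values. For $f\in C_c^\infty$,
$$
\int f\,dP_{ij}=\mathbb E[\partial_ju(X)\,\delta_if(X)]. \tag{9}
$$
Since $\nabla u\in L^2(\gamma_d)$, cutoffs show that $\operatorname{tr}P$ has moments of all orders. Identity (9) then extends to locally Lipschitz $f$ for which $f$ and $\nabla f$ grow polynomially. In particular, the masses $m_i=P_{ii}(\mathbb R^d)$ satisfy
$$
m_i=\mathbb E[X_i\partial_iu(X)],\qquad\sum_im_i=m(R).
$$

Write $g=\Theta Y$, $Z=z(y)$ and $\kappa_i=\sum_r\kappa(e_i\otimes\theta_r)$. Let $X_{-i}$ denote $X$ without its $i$th coordinate, and set $Z^i=\mathbb E[Z\mid X_{-i}]$. Admissibility gives $\mathbb E[ZZ^\top]\preceq I$.

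**Step 1: the conditional mean.** We prove that
$$
\mathbb E\langle g,Z^i\rangle\le\sqrt{\kappa_i}\left[\Big(\int x_i^2\,d\operatorname{tr}P\Big)^{1/2}+b\sqrt{m_i}\right]. \tag{10}
$$

If $w\in C_c^\infty$ and $\delta w=0$, the flow of $w$ defines a variation with $V=w(X)$ and $V'=Dw(X)w(X)$. By (9), its price is
$$
\mathcal E=\int\langle w,dP\,w\rangle. \tag{11}
$$

By gluing, we can construct $G\sim\gamma_q$ with $\mathbb E[G\mid X,y]=Z$. For $T\in H^1(\gamma_{d-1};\mathbb R^q)$, Theorem A gives
$$
|\mathbb E\langle T(X_{-i}),Z^i\rangle|=|\mathbb E\langle T(X_{-i}),G\rangle|\le\mathbb E\|DT\|_*.
$$
By the Hahn–Banach theorem there is a $q\times(d-1)$ matrix field $\xi^0$ on $\mathbb R^{d-1}$ such that $\|\xi^0\|_{\rm op}\le1$ and
$$
\mathbb E\langle T,Z^i\rangle=\mathbb E\langle DT,\xi^0\rangle\quad\text{for all such }T.
$$

For $0<\rho<1$, let $\mathcal O_\rho f(x)=\int f(\rho x+\sqrt{1-\rho^2}\,x')\,d\gamma_{d-1}(x')$, and put $\xi=\rho\,\mathcal O_\rho\xi^0$. This field is smooth and $\|\xi\|_{\rm op}\le1$. Since $D\mathcal O_\rho=\rho\,\mathcal O_\rho D$, its rows satisfy
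$$
(\delta\xi_r)_{r\le q}=\mathcal O_\rho Z^i,\qquad\sum_r(\delta\xi_r)^2\le b^2.
$$

Regard each $\xi_r$ as a field on $\mathbb R^d$ that is orthogonal to $e_i$ and independent of $x_i$. For $\chi\in C_c^\infty$, define
$$
w_r^\chi=\delta(\chi\xi_r)\,e_i-(\delta_i\chi)\,\xi_r.
$$
The operators $\delta_j$ commute, so $\delta w_r^\chi=0$. Take cutoffs with $0\le\chi\le1$, $\chi\to1$ and $\|\nabla\chi\|_\infty\to0$. Then $w_r^\chi$ converges to
$$
w_r=(\delta\xi_r)e_i-x_i\xi_r,
$$
and is dominated by a constant multiple of $1+|x|$.

Apply (8) to these flows with $U_r=e_i\otimes\theta_r$. Its left side tends to $\mathbb E\langle g,\mathcal O_\rho Z^i\rangle$. By (11), Minkowski's inequality and $\sum_r\xi_r\xi_r^\top\preceq I$, the square root of the total limiting price is at most the bracket in (10). Letting $\rho\to1$ proves (10).

**Step 2: the remainder.** For any $j\ne i$, we prove that
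$$
\mathbb E\langle g,Z-Z^i\rangle\le\sqrt{8b^2\ell\,(m_i+m_j)(\kappa_i+\kappa_j)}+2^{-\ell/4}. \tag{12}
$$

Realize $(X_i,X_j)$ as the endpoint of a planar Brownian motion $\beta=(\beta^i,\beta^j)$ on $[0,1]$, independent of the other coordinates. Let $\mathcal F_s$ be the completed filtration generated by those coordinates and by $\beta$ up to time $s$.

The variable $\beta_{1/2}-\beta_1/2$ is atomless and independent of $X$. We use it to generate $y$ from its conditional law given $X$. Then $(X,y)\sim\pi$, and $y$ is $\mathcal F_1$-measurable even if $\pi$ is not induced by a map.

The vector $M=Z-Z^i$ satisfies
$$
\mathbb E[M\mid\mathcal F_0]=0,\qquad|M|\le2b,\qquad\mathbb E[MM^\top]\preceq I.
$$
By martingale representation, $M=\int_0^1H_s\,d\beta_s$ for a predictable $q\times2$ matrix process $H$.

*Stopping.* Put $K_s=\int_0^s\|H_t\|^2dt$. For every stopping time $\varsigma\le1$,
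$$
\mathbb E[K_1-K_\varsigma\mid\mathcal F_\varsigma]\le4b^2.
$$
Apply Markov's inequality at the successive times when $K$ crosses a multiple of $8b^2$. With $L=8b^2\ell$, this gives $\mathbb P(K_1>L)\le2^{-\ell}$.

Let $\tilde H_s=H_s1_{\{K_s\le L\}}$ and $\tilde M=\int_0^1\tilde H\,d\beta$. The difference $M-\tilde M$ vanishes on $\{K_1\le L\}$, and its second-moment matrix is at most $I$. By (2) and $\|Y\|_4\le1$,
$$
\mathbb E\langle g,M-\tilde M\rangle\le\|Y1_{\{K_1>L\}}\|_2\le2^{-\ell/4}. \tag{13}
$$

*Rotations.* Let $h$ be a bounded predictable scalar process and let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Replace $(X_i,X_j)$ by
$$
\int_0^1e^{th_sJ}\,d\beta_s,
$$
keeping the other coordinates and $y$ fixed. By Lévy's characterization, the new latent vector is exactly standard Gaussian. We obtain a variation whose nonzero components are
$$
V=\int_0^1h_sJ\,d\beta_s,\qquad V'=-\int_0^1h_s^2\,d\beta_s.
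$$

To find its price, condition on $\mathcal F_0$ and let $v$ be the restriction of $u$ to the resulting plane. Define
$$
f(s,x)=\int\nabla v(x+\sqrt{1-s}\,x')\,d\gamma_2(x'),\qquad p_s=\operatorname{div}_xf(s,\beta_s).
$$
Almost surely $\nabla v\in L^2(\gamma_2)$. Hence $f$ is smooth for $s<1$ and solves the backward heat equation.

Convexity of $v$ gives $p_s\ge0$. Thus $p$ is a nonnegative local martingale on $[0,1)$, with $\mathbb Ep_0=m_i+m_j$. Since $\nabla v(\beta_1)=f(0,0)+\int_0^1D_xf(s,\beta_s)\,d\beta_s$, the Itô isometry gives
$$
\mathcal E=\mathbb E\int_0^1h_s^2p_s\,ds. \tag{14}
$$

Put $\tilde K_s=K_s\wedge L$. The process
$$
(L-\tilde K_s)p_s+\int_0^sp_t\,d\tilde K_t
$$
is a nonnegative local martingale starting at $Lp_0$. Therefore
$$
\mathbb E\int_0^1\|\tilde H_s\|^2p_s\,ds\le L(m_i+m_j). \tag{15}
$$

*Choice of angles.* Suppose first that $\tilde H$ is bounded. For each row $r$, use two variations:

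- the angle $h=\tilde H_{rj}$, paired with $U=e_i\otimes\theta_r$;
- the angle $h=-\tilde H_{ri}$, paired with $U=e_j\otimes\theta_r$.

Their values of $\langle\dot A,U\rangle$ are $\mathbb E[g_r\int\tilde H_{rj}\,d\beta^j]$ and $\mathbb E[g_r\int\tilde H_{ri}\,d\beta^i]$. Summing over $r$ and using (8), (14) and (15), we obtain
$$
\mathbb E\langle g,\tilde M\rangle\le\sqrt{L(m_i+m_j)(\kappa_i+\kappa_j)}.
$$
For general $\tilde H$, use the angles from $\tilde H1_{\{\|\tilde H\|\le n\}}$ and let $n\to\infty$. Together with (13), this proves (12).

**Step 3: the second moment of $P$.** Put $\Lambda=(\sqrt d+2\sqrt\ell)^2$ and $D=\{|X|^2>\Lambda\}$. Gaussian concentration gives $\mathbb P(D)\le e^{-2\ell}$. By (9),
$$
\int(|x|^2-\Lambda)_+\,d\operatorname{tr}P=\mathbb E\big[(|X|^2-\Lambda-2)1_D\,\langle R^\top X,Y\rangle\big].
$$
On $D$, the first factor has absolute value at most $|X|^2$. Hölder's inequality bounds the right side by
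$$
\big\||X|^2\big\|_4\,\mathbb P(D)^{1/4}\,\|R^\top X\|_4\,\|Y\|_4\le105^{1/4}3^{1/4}d\,e^{-\ell/2}\|R\|.
$$
Consequently
$$
\frac1d\int|x|^2\,d\operatorname{tr}P\le\big(1+2\sqrt{\ell/d}\big)^2m(R)+5\cdot2^{-\ell/4}\|R\|. \tag{16}
$$

**Step 4: averaging.** Add (10) and (12), with $j=i+1$ modulo $d$, and average over $i$. Cauchy–Schwarz gives
$$
\mathbb E\langle g,Z\rangle\le\sqrt{\bar\kappa}\left[\Big(\frac1d\int|x|^2\,d\operatorname{tr}P\Big)^{1/2}+(1+4\sqrt{2\ell})\,b\sqrt{\frac{m(R)}d}\right]+2^{-\ell/4}.
$$
Now (16) and $1+4\sqrt{2\ell}\le7\sqrt\ell$ prove (6). ∎

## B Proofs of the Main Results

The function $\Gamma$ is increasing in both arguments, and
$$
\Gamma(s^2,s)\le\big(1+9b\sqrt{\ell/d}\big)s+\tfrac52\cdot2^{-\ell/4}. \tag{17}
$$
At a local minimizer, take $R=A_\pi$. Lemma 2 gives $\bar\kappa\le1$, $m(R)=a(\pi)^2$ and $\|R\|=a(\pi)$. Taking the supremum over $\Theta$ in (6), we obtain
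$$
\|\mathbb E[z(y)\otimes Y]\|\le\big(1+9b\sqrt{\ell/d}\big)a(\pi)+4\cdot2^{-\ell/4} \tag{18}
$$
for every $b$-admissible $z$. It remains to approximate competitors by admissible functions.

*Proof of Theorem 1.* Fix any coupling of $y$ with $G\sim\gamma_q$. Take a partition of $\mathcal Y$ into at most $N$ cells, and let $\Delta$ be the $L^2$ distance from $Y$ to its cellwise mean. We can make $\Delta$ arbitrarily close to $\Delta_N$.

Merge all cells of mass less than $2^{-\ell}/N^2$ into a largest cell. Their total mass is at most $2^{-\ell}/N$. The mean of $Y$ on the original largest cell has norm at most $\sqrt N$. Keeping this value on the merged cell gives a function $Y'$ of the new cell label $I$ with
$$
\|Y-Y'\|_2\le\Delta+2^{-\ell/4}+2^{-\ell/2}.
$$

Let $z(y)=\mathbb E[G\mid I]$. Jensen's inequality for the Gaussian moment generating function gives $|\mathbb E[G\mid D]|\le\sqrt{2\log(1/\mathbb P(D))}$ for every event $D$ of positive probability. Hence
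$$
|z|\le b:=2\sqrt{\ell+\log N}.
$$
Resampling $G$ given $I$ shows that $z$ is $b$-admissible.

Since $G-z$ is orthogonal to functions of $I$ and has covariance at most the identity, (2) gives
$$
\|\mathbb E[(G-z)\otimes Y]\|=\|\mathbb E[(G-z)\otimes(Y-Y')]\|\le\Delta+2\cdot2^{-\ell/4}.
$$
Combine this with (18), let $\Delta\to\Delta_N$, and take the supremum over competitors. This proves (3).

Under (4), choose $\ell=\lceil4\log_2(6/\varepsilon)\rceil$. Since $a(\pi)\le1$, we obtain $a_\infty-a(\pi)\le3\varepsilon$. By (1),
$$
Q(\pi)-\mathrm{GW}^2=2\big(a_d^2-a(\pi)^2\big)\le12\varepsilon.\qquad∎
$$

*Proof of Corollary 1.* For part 1, center the features and rescale them so that $\max|Y|=1$. The case of constant features is trivial. Let $f$ be the projection of $Y$ on a feature of norm one. Then $\mathbb Ef=0$ and $\mathbb E|f|\ge2/n$.

Couple $G\sim\gamma_1$ with $y$ so that its sign records on which side of a median $f$ lies, splitting ties, and so that $|G|$ is independent of the rest. This gives
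$$
a_\infty\ge\mathbb E[Gf]=\sqrt{2/\pi}\;\mathbb E|f-\operatorname{med}f|\ge\frac1{2n}.
$$
Apply (3) with $N=n$, so that $\Delta_N=0$, and with $\ell=\lceil4\log_2(12n\sqrt d)\rceil$. The additive error is at most $a_\infty/\sqrt d$, and part 1 follows.

For part 2, the RBF feature map is $\sqrt2$-Lipschitz. A cover of radius $d^{-1/2}$ gives $\Delta_N\le\sqrt{2/d}$ with $\log N\le s\log(K\sqrt d)$. Use $\ell=\lceil2\log_2d\rceil$ in (3), and then (1). ∎

*Proof of Theorem 2.* Let $(G,y)$ attain $a_d$. Put $b=\sqrt d+2\sqrt\ell$ and
$$
z(y)=\mathbb E\big[G1_{\{|G|\le b\}}\mid y\big].
$$
Multiplying $G$ by an independent random sign on $\{|G|>b\}$ preserves its law. Hence $z$ is $b$-admissible. By (2),
$$
a_d-\|\mathbb E[z\otimes Y]\|\le\|Y1_{\{|G|>b\}}\|_2\le e^{-\ell/2}.
$$
Now (18) gives $a_d\le23\ell\,a(\pi)+5\cdot2^{-\ell/4}$. Choose $\ell=\lceil4\log_2(10/a_d)\rceil$. ∎

*Proof of Theorem 3.* We use the following guarantee for perturbed stochastic gradient ascent [11]. Suppose $f$ is bounded above, has Lipschitz gradient and Hessian, and has an unbiased gradient estimator with bounded error. Choose the step size and added Gaussian noise suitably. Then, with probability at least $1-p$, some iterate satisfies
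$$
\|\nabla f\|\le\zeta,\qquad\nabla^2f\preceq\zeta I. \tag{19}
$$
The number of steps is polynomial in the dimension, $1/\zeta$, $\log(1/p)$, the two Lipschitz constants, the error bound and the initial optimality gap.

Let $0<\zeta\le0.4$ and $\eta=\zeta/\sqrt{dk}$, and define
$$
f(R)=\mathbb E\,m(R+\eta\Xi)-\tfrac12\|R\|^2.
$$
Almost everywhere $A(R)=\nabla m(R)$, and $\|A(R)\|\le1$. Thus (5) is perturbed stochastic gradient ascent for $f$, with estimator error at most $2$. Gaussian integration by parts bounds the two Lipschitz constants by $1+\eta^{-1}$ and $2\eta^{-2}$. Also $\sup f-f(0)\le1$.

Let $R$ satisfy (19), and put $R'=R+\eta\Xi$. Then $\|R-\mathbb EA(R')\|\le\zeta$ and $\|R\|\le2$. Since $m(R')=\langle R',A(R')\rangle$,
$$
\big|\mathbb Em(R')-\|R\|^2\big|\le3\zeta. \tag{20}
$$
For $s=\|R\|+2\sqrt\zeta$, it follows that $\mathbb Em(R')\le s^2$ and $\mathbb E\|R'\|\le s$.

By Alexandrov's theorem, $m$ has a second-order expansion at $R'$ almost surely. The singular part of its distributional Hessian is positive semidefinite. Hence (19) implies
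$$
\mathbb E\nabla^2m(R')\preceq(1+\zeta)I.
$$

Apply Proposition 1 at $R'$, and bound $\kappa$ by $\nabla^2m(R')$ using Lemma 2. Take expectations, applying Cauchy–Schwarz to each of the two terms of $\Gamma$. This gives
$$
\|\mathbb E[z\otimes Y]\|\le\sqrt{1+\zeta}\,\Gamma(s^2,s)+2^{-\ell/4}.
$$
By (17), inequality (18) holds with $\sqrt{1+\zeta}\,s$ in place of $a(\pi)$. The proof of Theorem 1 then gives (3) with the same replacement.

Finally, (20) and the Lipschitz property of $m$ give $m(R)\ge\|R\|^2-4\zeta$. Every $R$-optimal coupling therefore satisfies
$$
a(\pi)^2\ge2m(R)-\|R\|^2\ge\|R\|^2-8\zeta.
$$
Hence $\sqrt{1+\zeta}\,s\le a(\pi)+C\sqrt\zeta$. Taking $\zeta=c\varepsilon^2$ completes the proof. ∎

## C Proof of Theorem A

The argument combines an $L^2$ estimate in the style of Hörmander [8] with a heat-flow argument in the style of Bakry and Ledoux [1]. Notation in this section is local. Let $\mathcal N=\delta\nabla$ be the Hermite number operator.

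**Step 1: a weighted estimate.** Let $u$ be smooth and convex on $\mathbb R^k$, with bounded Hessian $P$. Let $\xi(x)=Hx+a$ with $H$ symmetric, and let $w\in L^2(\gamma_k;\mathbb R^k)$ satisfy $\delta w=0$. We claim that
$$
\mathbb E\langle P\xi,\xi\rangle\le\mathbb E\langle P(\xi-w),\xi-w\rangle+\mathbb E\operatorname{tr}(HPH). \tag{21}
$$
Adding a small quadratic to $u$, we may assume that $P$ is uniformly positive definite.

There is a skew matrix field $\Omega\in L^2$ with $w_j=\sum_i\delta_i\Omega_{ij}$. For example, take $\Omega_{ij}=\partial_iv_j-\partial_jv_i$ with $v=(1+\mathcal N)^{-1}w$. Choose the solution minimizing $\mathbb E\operatorname{tr}(\Omega P\Omega^\top)$.

We may vary $\Omega_{jl}$ by $\sum_i\delta_i\Xi_{ijl}$, for any smooth, compactly supported alternating tensor $\Xi$. Minimality gives, in distributions,
$$
(\mathcal B\Omega)_{ijl}:=\sum_{\text{cyclic }(i,j,l)}\partial_i(P\Omega+\Omega P)_{jl}=0.
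$$
Symmetry of $D^3u$ cancels all derivatives of $P$ in this expression. It also gives
$$
(Pw)_l=\sum_i\delta_i(\Omega P)_{il}. \tag{22}
$$

Consider temporarily any smooth, compactly supported skew field $\Omega$, with its associated $w$. Use (22), the identity
$$
\mathbb E[\delta f\,\delta g]=\mathbb E\langle f,g\rangle+\mathbb E\operatorname{tr}(Df\,Dg),
$$
and the symmetry of $D^3u$ once more. The result is
$$
\mathbb E\langle Pw,w\rangle=\mathbb E\operatorname{tr}(\Omega P\Omega^\top)+\mathbb E\sum_{i,j,l,m}P_{jl}\,\partial_m\Omega_{ij}\,\partial_i\Omega_{ml}.
$$

At a fixed point, diagonalize $P$ with eigenvalues $s_i$. Terms with $i=m$ are nonnegative. The remaining terms split into triples of distinct indices. For the triple $1,2,3$, put
$$
t_1=\partial_1\Omega_{23},\qquad t_2=\partial_2\Omega_{31},\qquad t_3=\partial_3\Omega_{12}.
$$
Its contribution is $-2f(0)$, where
$$
f(t)=s_1(t-t_2)(t-t_3)+s_2(t-t_3)(t-t_1)+s_3(t-t_1)(t-t_2).
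$$
This quadratic is nonpositive at the median of $t_1,t_2,t_3$, so its discriminant is nonnegative. Its linear coefficient is $-(\mathcal B\Omega)_{123}$. Hence
$$
-2f(0)\ge-\frac{(\mathcal B\Omega)_{123}^2}{2(s_1+s_2+s_3)}.
$$
Summing over triples gives
$$
\mathbb E\operatorname{tr}(\Omega P\Omega^\top)\le\mathbb E\langle Pw,w\rangle+C_P\|\mathcal B\Omega\|_2^2.
$$

The maps $\Omega\mapsto w$ and $\Omega\mapsto\mathcal B\Omega$ are first-order operators with smooth coefficients and bounded principal coefficients. Cutoffs and Friedrichs' mollification lemma therefore extend the estimate to our minimizing field, for which $\mathcal B\Omega=0$. By (22),
$$
2\mathbb E\langle Pw,\xi\rangle=2\mathbb E\langle\Omega P,H\rangle\le\mathbb E\langle Pw,w\rangle+\mathbb E\operatorname{tr}(HPH).
$$
This is (21).

**Step 2: laws on the vertices of a simplex.** Let $v_0,\dots,v_k\in\mathbb R^k$ be affinely independent, and put
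$$
h(x)=\max_i\langle v_i,x\rangle,\qquad\psi(S,c)=\mathbb E\,h(S^{1/2}G+c).
$$
Fix $p$ in the interior of their simplex. Let $M(S)$ be the maximal expected inner product between $N(0,S)$ and the law on the vertices with mean $p$. Kantorovich duality gives
$$
M(S)=\min_c\,[\psi(S,c)-\langle c,p\rangle].
$$
For $S\succ0$, the bracket is smooth and coercive, with positive definite Hessian in $c$. So its minimizer depends smoothly on $(S,p)$.

At $S=I$, write $\Lambda(p)=M(I)$ and $\tau=\nabla_c^2\psi$ at the minimizer. Legendre duality, Gaussian integration by parts and the heat equation give
$$
\nabla^2\Lambda=-\tau^{-1},\qquad\Lambda=\operatorname{tr}\tau,\qquad\nabla M(I)=\tfrac12\tau. \tag{23}
$$

We show that $M$ is concave. After a linear change of variables, it suffices to examine $S=I+2tH$ at $t=0$. Let $a$ be the derivative of the minimizing $c$, and set $\mathcal D=\sum_{i,j}H_{ij}\partial_{c_i}\partial_{c_j}+a\cdot\nabla_c$. Differentiation gives
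$$
\nabla_c\mathcal D\psi=0,\qquad M''=\mathcal D^2\psi.
$$

Put $u(x)=h(x+c)$ and $\xi=Hx+a$. The first identity says that $\mathbb E[\nabla u\,\delta\xi]=0$. Also $\mathbb E\,\delta\xi=0$. By affine independence, $\delta\xi$ has zero Gaussian integral on each of the convex cells where $u$ is affine.

On a connected open set, the functions $\delta\zeta$ with $\zeta\in C_c^\infty$ are dense among mean-zero $L^2$ functions. Given $\varepsilon>0$, we can thus choose a smooth $\zeta$, compactly supported in the open cells, with $\|\delta(\xi-\zeta)\|_2\le\varepsilon$.

Let $\eta=\nabla\mathcal N^{-1}\delta(\xi-\zeta)$. Then $w=\xi-\zeta-\eta$ satisfies $\delta w=0$, and
$$
\|\eta\|_2^2+\|D\eta\|_2^2=\|\delta\eta\|_2^2\le\varepsilon^2.
$$
Apply (21) to a sufficiently fine mollification $\tilde u$ of $u$. Its Hessian satisfies $P\zeta=0$, and
$$
\mathbb E\langle P\eta,\eta\rangle=\mathbb E\langle\nabla\tilde u,\;\eta\,\delta\eta-D\eta\,\eta\rangle\le2\operatorname{Lip}(u)\,\varepsilon^2.
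$$
Removing the mollification and letting $\varepsilon\to0$ gives
$$
\int\varphi\,\langle\xi,D^2u\,\xi\rangle\le\operatorname{tr}(H\tau H).
$$
By Gaussian integration by parts, the left side equals $\mathcal D^2\psi+\operatorname{tr}(H\tau H)$. Hence $M''\le0$. Continuity and (23) now give, for every $S\succeq0$,
$$
M(S)\le\tfrac12\operatorname{tr}\tau+\tfrac12\operatorname{tr}(S\tau).
$$

Let $T$ be any vertex-valued map on $\mathbb R^n$ with Gaussian mean $p$. Put $A=\mathbb E[T(G)G^\top]$ and $s=\operatorname{tr}(A^\top\tau^{-1}A)$. Then
$$
s=\mathbb E\langle\tau^{-1}AG,T(G)\rangle\le M(\tau^{-1}AA^\top\tau^{-1})\le\tfrac12\Lambda(p)+\tfrac12s.
$$
Therefore
$$
\operatorname{tr}(A^\top\tau^{-1}A)\le\Lambda(p). \tag{24}
$$

**Step 3: heat flow.** Let $\operatorname{mc}(\rho)$ be the maximal expected inner product between a law $\rho$ and a standard Gaussian. On $\mathbb R^k$ it is $\sqrt k$-Lipschitz in $W_2$. It is unchanged by affine isometric embeddings.

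For vertex-valued $T$ as above, put $p(t,x)=\mathbb E\,T(x+\sqrt{1-t}\,G)$. Apply (24) to $T(x+\sqrt{1-t}\,\cdot)$, whose matrix $A$ is $\sqrt{1-t}\,D_xp$. Together with (23), this gives
$$
\Big(\partial_t+\tfrac12\Delta\Big)\frac{\Lambda(p(t,x))}{\sqrt{1-t}}\ge0.
$$
The function $\Lambda$ is bounded. For a Brownian motion $\beta$ and $t<1$, Itô's formula therefore yields
$$
\operatorname{mc}(T_\#\gamma_n)\le\frac1{\sqrt{1-t}}\,\mathbb E\operatorname{mc}\big(\operatorname{Law}(T(\beta_1)\mid\beta_t)\big). \tag{25}
$$

Both sides are continuous in $T\in L^2$. The values of any simple map can be made affinely independent by appending small extra coordinates. So (25) holds for simple maps, and hence for every $T\in L^2$.

For $T\in C_c^\infty$, Taylor's formula shows that the right side tends, as $t\to1$, to
$$
\mathbb E\operatorname{mc}\big(N(0,DT(X)DT(X)^\top)\big)=\mathbb E\|DT(X)\|_*.
$$
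Density in $H^1(\gamma_n;\mathbb R^q)$ completes the proof. ∎
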